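\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Lap}{\mathcal{L}}
\DeclareMathOperator{\cov}{Cov}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{An elementary proof of the entropic Caffarelli theorem via doubling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chewi and Pooladian found sharp upper and lower bounds on the Hessians of entropic Brenier potentials, which yield Caffarelli's contraction theorem as the regularization vanishes. The known proofs rest on the Brascamp--Lieb inequality, the Pr\'ekopa--Leindler inequality, or couplings of diffusions. We give a proof from first principles, about a page long, whose tools are Tonelli's theorem and the Cauchy--Schwarz inequality. The hard step is reduced to a trivial estimate with constant $2^d$, and one doubling of variables shows that the best constant $K$ in that estimate satisfies $K\le\sqrt K$. Both Hessian bounds then follow from a single scalar inequality.
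\end{abstract}

\section{Introduction}

Our starting point is a theorem of Caffarelli~\cite{Caf00}.

\begin{theorem}[Caffarelli's contraction theorem]\label{thm:caf}
Suppose that $P=\exp(-V)$ and $Q=\exp(-W)$ are probability measures on $\R^d$ with finite second moments, where $V$ and $W$ are smooth, $\nabla^2V\preceq\beta_VI$, and $\nabla^2W\succeq\alpha_WI\succ0$. Then the optimal transport map $\nabla\phi_0$ sending $P$ to $Q$ has Lipschitz constant at most $\sqrt{\beta_V/\alpha_W}$.
\end{theorem}

The convex function $\phi_0$ is the \emph{Brenier potential}; see~\cite{Vil03}. Adding an entropic penalty of strength $\eps>0$ to the transport problem replaces it by an \emph{entropic Brenier potential} $\phi_\eps$. Chewi and Pooladian~\cite{CP23} bounded $\nabla^2\phi_\eps$ from above and from below, with the best constants for every $\eps$, and obtained Theorem~\ref{thm:caf} in the limit. Their result is Theorem~\ref{thm:main} below, and the purpose of this note is to prove it by simpler means.

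The existing proofs pass back and forth between the two equations satisfied by the entropic potentials, an idea that goes back to Fathi, Gozlan, and Prod'homme~\cite{FGP20}. The hard step is to show that the log-Laplace transform of a strongly convex function has a bounded Hessian, with the exact constant. Chewi and Pooladian write the Hessian as a covariance and quote the Brascamp--Lieb inequality; for the return step they use the Cram\'er--Rao inequality. Conforti~\cite{Con23} recovers and extends their theorem by coupling diffusions along a Hamilton--Jacobi--Bellman flow. The most economical approach that we know, and the closest to ours, is that of Gozlan and Sylvestre~\cite{GS25}, who use finite differences and quote the Pr\'ekopa--Leindler inequality. A recent proof of Theorem~\ref{thm:caf} by Gozlan~\cite{Goz26}, based on projections in the convex order, concerns only $\eps=0$.

The arguments of~\cite{CP23,GS25} are short because the quoted inequality carries the difficulty (see Remark~\ref{rem:necessary}). That inequality is in turn proved by induction on the dimension, mass transport, or a partial or stochastic differential equation. In this note we keep the alternating scheme, in the finite-difference form of~\cite{GS25}, and remove this entire layer. Our main contribution is a proof in a few lines of the midpoint Pr\'ekopa--Leindler inequality (Lemma~\ref{lem:doubling}), directly in $\R^d$. In addition, we run the scheme once rather than twice, and read off both bounds from one inequality between two numbers. The complete proof consists of Lemmas~\ref{lem:doubling} and~\ref{lem:exchange} and the computation in Section~\ref{sec:main}. It involves no induction, approximation, or integration by parts, and the boundary of the support needs no separate treatment.

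Doubling of variables is a classical way to find sharp constants. It appears in Lieb's work on Gaussian kernels~\cite{Lie90} and in Ball's convolution inequality (see~\cite{BCCT08,NT24}). The nearest precedent that we know is due to Courtade and Wang~\cite[Proposition~12]{CW25}, who reduce an entropy inequality to its symmetric case by conditioning on the sum of two independent copies. In these works, doubling is used to show that Gaussians are extremal, typically through the existence of extremizers or the central limit theorem. Here a single doubling determines the constant, and Gaussians play no role. We are not aware of an earlier proof of Lemma~\ref{lem:doubling} along these lines.

Section~\ref{sec:matrix} shows that the same two lemmas handle Hessian bounds given by arbitrary positive definite matrices.

\section{Background}

\subsection{Assumptions}

We work under the hypotheses of~\cite{CP23}.

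\begin{assumption}[Regularity conditions]
The pair $(P,Q)$ of probability measures is \emph{regular} if $P$ has density $\exp(-V)$ with $V\in C^2(\R^d)$, and $Q$ has density $\exp(-W)$, where $W$ is finite and $C^2$ on an open convex set $\Omega_Q$ and equals $+\infty$ elsewhere.
\end{assumption}

When $(Q,P)$ is regular, we write $\Omega_P$ for the corresponding convex set. A bound $\nabla^2V\preceq\beta I$ on $\R^d$ forces $\beta>0$. Otherwise $V$ would be concave, so that $e^{-V(x)}+e^{-V(-x)}\ge2e^{-V(0)}$ for all $x$, and $e^{-V}$ would not be integrable. Unmarked integrals are Lebesgue integrals over $\R^d$.

\subsection{Entropic Brenier potentials}

Fix $\eps>0$. The entropic transport problem asks to minimize
\[
\int\tfrac12\|x-y\|^2\dd\pi(x,y)+\eps\,D_{\rm KL}(\pi\,\|\,P\otimes Q)
\]
over couplings $\pi$ of $P$ and $Q$. For marginals with finite second moments, the minimizer is unique and has the form
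\[
\pi_\eps(\mathrm dx,\mathrm dy)=\exp\Bigl(\frac{\langle x,y\rangle-\phi_\eps(x)-\psi_\eps(y)}{\eps}\Bigr)\,P(\mathrm dx)\,Q(\mathrm dy)\,,
\]
with $\phi_\eps$ finite $P$-a.e.\ and $\psi_\eps$ finite $Q$-a.e.~\cite{Csi75,NW22}. These two functions are the entropic Brenier potentials.

For a Borel function $u:\R^d\to\R\cup\{+\infty\}$ that is finite on a set of positive measure, define the log-Laplace transform
\[
\Lap u(y):=\eps\log\int\exp\Bigl(\frac{\langle x,y\rangle-u(x)}{\eps}\Bigr)\dd x\ \in\R\cup\{+\infty\}\,.
\]
The marginal constraints on $\pi_\eps$ read
\begin{equation}\label{eq:system}
\phi_\eps=\Lap(\psi_\eps+\eps W)\,,\qquad\psi_\eps=\Lap(\phi_\eps+\eps V)\,,
\end{equation}
and as usual we choose the versions of the potentials for which~\eqref{eq:system} holds everywhere. A log-Laplace transform is convex, and it is smooth in the interior of the set where it is finite. Hence, for a regular pair, $\phi_\eps$ is finite and smooth on $\R^d$, and $\psi_\eps$ is finite and smooth on $\Omega_Q$. We allow $\psi_\eps$ to be infinite outside $\Omega_Q$. The proof of Theorem~\ref{thm:main} applies to any almost everywhere finite solution of~\eqref{eq:system} and uses no moment assumption.

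\subsection{Midpoint inequalities}

The first lemma is the midpoint case of the Pr\'ekopa--Leindler inequality~\cite{Pre71}; see~\cite{Gar02} for its history and standard proofs.

\begin{lemma}\label{lem:doubling}
Let $f,g,m:\R^d\to[0,\infty)$ be Borel functions with $f(x)\,g(y)\le m\bigl(\frac{x+y}2\bigr)^2$ for all $x,y$. Then $\int f\int g\le(\int m)^2$.
\end{lemma}

\begin{proof}
Call a pair of Borel functions $F,M:\R^d\to[0,\infty)$ \emph{admissible} if $F(x)\,F(y)\le M\bigl(\frac{x-y}2\bigr)^2$ for all $x,y$. For such a pair,
\[
\int F\le\bigl(\sup\sqrt F\bigr)\int\sqrt F=\sup_y\int\sqrt{F(x)\,F(y)}\dd x\le2^d\int M\,.
\]
So there is a smallest $K\in[1,2^d]$ such that $\int F\le K\int M$ for every admissible pair.

Let $(f,g,m)$ be any triple as in the statement. For $s\in\R^d$, set
\[
F_s(x):=f(s+x)\,g(s-x)\,,\qquad M_s(x):=m(s+x)\,m(s-x)\,.
\]
This pair is admissible, as one sees by exchanging the two factors $g$:
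\[
F_s(x)\,F_s(y)=\bigl[f(s+x)\,g(s-y)\bigr]\,\bigl[f(s+y)\,g(s-x)\bigr]\le M_s\Bigl(\frac{x-y}2\Bigr)^2\,.
\]
Integrate $\int F_s\le K\int M_s$ over $s$. By Tonelli's theorem and the linear change of variables $(s,x)\mapsto(s+x,s-x)$ on both sides,
\begin{equation}\label{eq:K}
\int f\int g\le K\,\Bigl(\int m\Bigr)^2\,.
\end{equation}
If $(F,M)$ is any admissible pair, then~\eqref{eq:K} applies to the triple $(F,F(-\,\cdot),M)$ and gives $\int F\le\sqrt K\int M$. By minimality, $K\le\sqrt K$. Thus $K=1$, and~\eqref{eq:K} is the claim.
\end{proof}

For $c\ge0$, say that $u:\R^d\to\R\cup\{+\infty\}$ is \emph{$c$-convex} if
\begin{equation}\label{eq:def}
u(x+h)+u(x-h)\ge2u(x)+c\,\|h\|^2\qquad\text{for all }x,h\in\R^d\,,
\end{equation}
and \emph{$c$-smooth} if the reverse inequality holds for all $x,h$. The constants add when functions are added. By Taylor's formula, these properties imply $\nabla^2u\succeq cI$ and $\nabla^2u\preceq cI$, respectively, on any open set where $u$ is finite and $C^2$. Conversely, for a regular pair, $\nabla^2V\preceq\beta I$ makes $V$ $\beta$-smooth, and $\nabla^2W\succeq\alpha I$ on $\Omega_Q$ makes $W$ $\alpha$-convex. For the latter, note that either the segment $[x-h,x+h]$ lies in $\Omega_Q$ or the left side of~\eqref{eq:def} is infinite.

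The second lemma says that $\Lap$ exchanges the two properties. It is the quadratic case of~\cite[Propositions~3.1 and~3.2]{GS25}.

\begin{lemma}\label{lem:exchange}
Let $c>0$, and let $u$ be as in the definition of $\Lap$.
\begin{enumerate}
\item If $u$ is $c$-convex, then $\Lap u$ is $c^{-1}$-smooth.
\item If $u$ is $c$-smooth, then $\Lap u$ is $c^{-1}$-convex.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $E_y(x):=\exp\bigl((\langle x,y\rangle-u(x))/\eps\bigr)$, so that $\Lap u(y)=\eps\log\int E_y$, and fix $y,k\in\R^d$. If $u$ is $c$-convex, then for all $x,h$,
\begin{equation}\label{eq:kernel}
E_{y+k}(x+h)\,E_{y-k}(x-h)\le e^{(2\langle h,k\rangle-c\|h\|^2)/\eps}\,E_y(x)^2\,.
\end{equation}
Since $2\langle h,k\rangle-c\|h\|^2\le\|k\|^2/c$, Lemma~\ref{lem:doubling} gives
\[
\int E_{y+k}\int E_{y-k}\le e^{\|k\|^2/(c\eps)}\,\Bigl(\int E_y\Bigr)^2\,.
\]
If $u$ is $c$-smooth, then~\eqref{eq:kernel} is reversed. Choose $h=k/c$. By Cauchy--Schwarz,
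\[
\int E_{y+k}\int E_{y-k}\ge\Bigl(\int\sqrt{E_{y+k}(x+h)\,E_{y-k}(x-h)}\dd x\Bigr)^2\ge e^{\|k\|^2/(c\eps)}\,\Bigl(\int E_y\Bigr)^2\,.
\]
In each case, take logarithms and multiply by $\eps$.
\end{proof}

\section{Main theorem}\label{sec:main}

The following is~\cite[Theorem~4]{CP23}. Both bounds are attained by Gaussian marginals.

\begin{theorem}[Chewi--Pooladian]\label{thm:main}
Let $P=\exp(-V)$, $Q=\exp(-W)$, and $\eps>0$.
\begin{enumerate}
\item If $(P,Q)$ is regular, $\nabla^2V\preceq\beta_VI$, and $\nabla^2W\succeq\alpha_WI\succ0$, then
\[
\nabla^2\phi_\eps(x)\preceq\frac12\,\Bigl(\sqrt{4\beta_V/\alpha_W+\eps^2\beta_V^2}-\eps\beta_V\Bigr)\,I\qquad\text{for all }x\in\R^d\,.
\]
\item If $(Q,P)$ is regular, $\nabla^2V\succeq\alpha_VI\succ0$, and $\nabla^2W\preceq\beta_WI$, then
\[
\nabla^2\phi_\eps(x)\succeq\frac12\,\Bigl(\sqrt{4\alpha_V/\beta_W+\eps^2\alpha_V^2}-\eps\alpha_V\Bigr)\,I\qquad\text{for all }x\in\Omega_P\,.
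\]
\end{enumerate}
\end{theorem}

\begin{proof}
Assume the hypotheses of part~1, and write $\alpha=\alpha_W$ and $\beta=\beta_V$. Since $\psi_\eps$ is convex and is finite on $\Omega_Q$, there is a largest $\ell\in[0,\infty)$ for which it is $\ell$-convex. Set $L:=(\ell+\eps\alpha)^{-1}$.

The function $\psi_\eps+\eps W$ is $L^{-1}$-convex, so $\phi_\eps$ is $L$-smooth by~\eqref{eq:system} and Lemma~\ref{lem:exchange}. Then $\phi_\eps+\eps V$ is $(L+\eps\beta)$-smooth, so $\psi_\eps$ is $(L+\eps\beta)^{-1}$-convex for the same reasons. By maximality of $\ell$,
\[
\ell\,(L+\eps\beta)\ge1=L\,(\ell+\eps\alpha)\,,\qquad\text{that is,}\qquad\beta\ell\ge\alpha L\,.
\]
Use this inequality to eliminate either $\ell$ or $L$ from the identity $L\,(\ell+\eps\alpha)=1$. We get
\[
L\,(L+\eps\beta)\le\beta/\alpha\qquad\text{and}\qquad\ell\,(\ell+\eps\alpha)\ge\alpha/\beta\,,
\]
and therefore
\begin{equation}\label{eq:roots}
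L\le\frac12\,\Bigl(\sqrt{4\beta/\alpha+\eps^2\beta^2}-\eps\beta\Bigr)\,,\qquad\ell\ge\frac12\,\Bigl(\sqrt{4\alpha/\beta+\eps^2\alpha^2}-\eps\alpha\Bigr)\,.
\end{equation}
Now $\nabla^2\phi_\eps\preceq LI$ on $\R^d$ and $\nabla^2\psi_\eps\succeq\ell I$ on $\Omega_Q$. The first of these bounds is part~1. Exchanging $P$ and $Q$ exchanges $\phi_\eps$ and $\psi_\eps$, so the second bound, applied to $(Q,P)$ with $\alpha=\alpha_V$ and $\beta=\beta_W$, is part~2.
\end{proof}

The passage to $\eps=0$ follows~\cite{CP23}.

\begin{proof}[Proof of Theorem~\ref{thm:caf}]
By~\cite{NW22}, the potentials $\phi_\eps$, normalized by suitable additive constants, converge in $L^1(P)$ to $\phi_0$ along some sequence $\eps\searrow0$. A subsequence converges almost everywhere, and hence everywhere, because the functions are finite and convex~\cite[Theorem~10.8]{Roc70}. By~\eqref{eq:roots}, each $\phi_\eps$ is $\sqrt{\beta_V/\alpha_W}$-smooth, and this property survives pointwise limits. Finally, a finite convex function that is $c$-smooth has a $c$-Lipschitz gradient.
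\end{proof}

\begin{remark}
Chewi and Pooladian~\cite[Remark~1]{CP23} leave open how to derive the lower bound from the upper bound when $\eps>0$. The Cauchy--Schwarz half of Lemma~\ref{lem:exchange} does this: if $L_*$ and $\ell_*$ denote the two right sides in~\eqref{eq:roots}, then $\ell_*=(L_*+\eps\beta)^{-1}$. The two estimates are also obtained together in~\cite[Theorem~1.2]{Con23}.
\end{remark}

\begin{remark}\label{rem:necessary}
The proof in~\cite{CP23} needs only one consequence of the Brascamp--Lieb inequality, namely that $\nabla^2W\succeq\alpha I\succ0$ implies $\cov(Q)\preceq\alpha^{-1}I$. This statement follows in turn from Theorem~\ref{thm:main}. Take $\eps=1$, $P=\mathcal N(0,\beta^{-1}I)$, and $(X,Y)\sim\pi_1$. Differentiating~\eqref{eq:system} shows that $\nabla\phi_1(X)$ and $\nabla^2\phi_1(X)$ are the conditional mean and covariance of $Y$ given $X$. Part~1 gives $0\preceq\nabla^2\phi_1\preceq\alpha^{-1}I$, so
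\[
\cov(Q)=\mathbb E\,\nabla^2\phi_1(X)+\cov\bigl(\nabla\phi_1(X)\bigr)\preceq\Bigl(\frac1\alpha+\frac d{\alpha^2\beta}\Bigr)\,I\,,
\]
and we let $\beta\to\infty$. Any proof of the theorem must therefore quote or establish a fact of this strength. In ours, that work is done by Lemma~\ref{lem:doubling}.
\end{remark}

\section{A generalization to positive definite matrices}\label{sec:matrix}

Let $A$ and $B$ be positive definite matrices, not necessarily commuting, and put
\[
R:=\Bigl(A^{1/2}BA^{1/2}+\frac{\eps^2}4I\Bigr)^{1/2},\quad G:=A^{-1/2}\Bigl(R-\frac\eps2I\Bigr)A^{-1/2},\quad H:=A^{1/2}\Bigl(R+\frac\eps2I\Bigr)^{-1}A^{1/2}.
\]
These matrices are positive definite. Since $(R-\frac\eps2I)^{-1}-(R+\frac\eps2I)^{-1}=\eps\,(A^{1/2}BA^{1/2})^{-1}$, they satisfy
\begin{equation}\label{eq:GH}
G^{-1}=H+\eps B^{-1}\,,\qquad H^{-1}=G+\eps A^{-1}\,.
\end{equation}
Comparison with~\eqref{eq:system} identifies $G$ and $H$ as the Hessians of the potentials for $P=\mathcal N(0,A)$ and $Q=\mathcal N(0,B)$, so the next result is sharp.

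\begin{theorem}\label{thm:matrix}
If $(P,Q)$ is regular, $\nabla^2V\preceq A^{-1}$, and $\nabla^2W\succeq B^{-1}$, then $\nabla^2\phi_\eps\preceq G$ on $\R^d$ and $\nabla^2\psi_\eps\succeq H$ on $\Omega_Q$.
\end{theorem}

\begin{proof}
For a matrix $C\succeq0$, define $C$-convexity and $C$-smoothness by writing $\langle h,Ch\rangle$ in place of $c\|h\|^2$ in~\eqref{eq:def}. Lemma~\ref{lem:exchange} holds for $C\succ0$ with the same proof, because $2\langle h,k\rangle-\langle h,Ch\rangle\le\langle k,C^{-1}k\rangle$, with equality at $h=C^{-1}k$.

Let $t$ be the largest number in $[0,1]$ for which $\psi_\eps$ is $tH$-convex, and suppose that $t<1$. By~\eqref{eq:GH}, $tH+\eps B^{-1}\succ tG^{-1}$, so $\psi_\eps+\eps W$ is $sG^{-1}$-convex for some $s\in(t,1]$. Hence $\phi_\eps$ is $s^{-1}G$-smooth. As $s^{-1}G+\eps A^{-1}\preceq s^{-1}H^{-1}$, it follows that $\psi_\eps$ is $sH$-convex, contrary to the choice of $t$. Thus $\psi_\eps$ is $H$-convex. Then $\psi_\eps+\eps W$ is $G^{-1}$-convex, and $\phi_\eps$ is $G$-smooth.
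\end{proof}

When the second moments are finite, letting $\eps\searrow0$ as before shows that $\phi_0$ is $G_0$-smooth, where $G_0=A^{-1/2}(A^{1/2}BA^{1/2})^{1/2}A^{-1/2}$. This recovers~\cite[Theorem~5]{CP23} for commuting matrices and~\cite[Theorem~5.5]{GS25} in general. For related matrix estimates with $\eps>0$, based on Riccati equations, see Del Moral~\cite{DM25}.

\section{Discussion}

The two steps behind the entropic Caffarelli theorem turn out to be comparably elementary. One is the Cauchy--Schwarz inequality. The other is an exchange of two factors in a product, followed by Tonelli's theorem. The dimension enters only through the bound $K\le2^d$, whose sole purpose is to show that $K$ is finite.

The derivatives of $V$ and $W$ served only to verify~\eqref{eq:def} and its reverse. The proof therefore applies unchanged whenever $\frac\beta2\|\cdot\|^2-V$ is finite and convex and $W-\frac\alpha2\|\cdot\|^2$ is convex, with no smoothness assumption.

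\end{document}
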